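# Primal-dual algorithm for weakly convex functions beyond inf-sharpness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bednarczuk, Tran and Syga proved that the primal-dual algorithm converges locally for weakly convex composite problems with an inf-sharp Lagrangian. We prove local convergence to the set of minimizers under a weaker condition. It follows from ordinary sharpness of the objective when the convex term is Lipschitz and a saddle point exists. Both terms may be nonsmooth, and the minimizers need not be isolated. The dual stepsize must exceed a threshold, which we determine exactly. Under inf-sharpness itself, we show that the algorithm terminates after finitely many steps, and we obtain an asymptotically optimal radius of convergence.

## 1. Introduction

This paper concerns the saddle point problem
$$
\min_{x\in X}\max_{y\in Y}\ \mathcal L(x,y):=f(x)+\langle Lx,y\rangle-g^*(y). \tag{1}
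$$
Here $X,Y$ are real Hilbert spaces, $L:X\to Y$ is bounded and linear, $f$ is proper, lsc and $\rho$-weakly convex, and $g$ is proper, lsc and convex. The associated primal problem is
$$
\min_{x\in X}\ F(x):=f(x)+g(Lx). \tag{2}
$$
We study the algorithm of Chambolle and Pock (2011), with primal stepsize $\sigma$, dual stepsize $\tau$ and extrapolation parameter $\theta$.

Most nonconvex analyses compensate for weak convexity by another property. Möllenhoff et al. (2015) use strong convexity of the other term. Shumaylov et al. (2024) and Tapia-Riera et al. (2026) use smoothness of $g$. Evens et al. (2023) assume a weak Minty condition on the primal-dual operator. For two nonsmooth terms, Atenas and Solodov (2026) show that bounded iterates accumulate at stationary points if the stepsizes vanish. Lin et al. (2026) treat the related ADMM in finite dimensions, with a sufficiently large fixed penalty, under subtransversality of the subdifferential graphs.

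The closest work is Bednarczuk, Tran and Syga (2024), cited below as BTS. Their Theorems 2 and 3 give local convergence to a saddle point when a modified gap function is sharp with constant $\mu$. They call this *inf-sharpness*. It is more restrictive than sharpness of the duality gap or of $F$. In their Section 6 they ask whether sharpness of $F$ is enough. Their Theorem 4 obtains convergence by assuming, in addition, that $\sum_n\operatorname{dist}^2(y_n,\partial g(Lx_{n+1}))<\infty$ along the iterates.

Our main contribution is a convergence theorem under *$D$-sharpness* (Definition 3). This condition asks for sharpness only after $\mathcal L$ has been maximized over a dual ball of radius $D$. Inf-sharpness implies it with $D=0$. The theorem and its complements give the following.

1. Suppose that $F$ is sharp, $g$ is $\ell$-Lipschitz, and a saddle point $(\bar x,\bar y)$ exists. Put $D=\ell+\|\bar y\|$. If
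$$2\theta\tau\mu^2>\rho D^2,$$
then the primal iterates converge locally to the set of minimizers for all small fixed $\sigma$ (Corollary 1). Nothing is assumed about the iterates beyond the starting point.
2. This threshold is exact. Under the reverse strict inequality, convergence can fail for every $\sigma$ admitted by BTS, even when the duality gap is sharp (Proposition 3).
3. Under the hypotheses of Theorems 2 and 3 of BTS, the algorithm reaches a saddle point in finitely many steps. Their radius of convergence never exceeds $2\mu/\|L\|$. For $\theta>0$ and small $\sigma=\tau$, we obtain a radius that tends to the optimal value $2\mu/\rho$ (Theorem 4 and Example 2).

For a general nonisolated set of minimizers, we prove convergence of the distance to that set, not of the iterates. The iterates themselves converge when the minimizer is isolated (the dual ones weakly), under a dual growth condition, or under inf-sharpness.

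We use several known ideas. Lyapunov functions that combine function values and increments were used in the convex case by Banert et al. (2026) and Upadhyaya (2026). Comparing subgradients at consecutive iterates is also the basis of the multiplier technique in Lessard et al. (2016). Quadratic growth of smoothed gaps and of augmented Lagrangians appears, for convex problems, in Fercoq (2023) and Ding et al. (2026). Our termination argument adapts the classical one for the proximal point method (Ferris, 1991). The number $2\mu/\rho$ is the radius of the tube without spurious stationary points in Davis et al. (2018).

Section 2 fixes notation and Section 3 compares the sharpness conditions. Sections 4 and 5 treat the two orders of the updates. Section 6 draws the consequences for sharp objectives and inf-sharp Lagrangians. Section 7 shows that the constants cannot be improved.

## 2. Preliminaries

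Throughout, $\rho>0$, the value $v=\min F$ is finite, and $S_P=\operatorname{argmin}F$ is nonempty. We set $\mathcal L(x,y)=+\infty$ for $x\notin\operatorname{dom}f$, so that $F=\sup_y\mathcal L(\cdot,y)$. Standard facts from convex analysis can be found in Bauschke and Combettes (2017).

**Definition 1 (Weak convexity).** The function $f$ is $\rho$-weakly convex if $f+\frac\rho2\|\cdot\|^2$ is convex. We write $\xi\in\partial_\rho f(x)$ if $f(x)$ is finite and
$$
(\forall x'\in X)\qquad f(x')\ge f(x)+\langle \xi,x'-x\rangle-\tfrac\rho2\|x'-x\|^2 .
$$

Equivalently, $\xi+\rho x\in\partial(f+\frac\rho2\|\cdot\|^2)(x)$. If $\sigma\rho<1$, the proximal subproblem is strongly convex, and
$$
x=\operatorname{prox}_{\sigma f}(w)\iff (w-x)/\sigma\in\partial_\rho f(x). \tag{3}
$$
We call $(x,y)$ a *KKT pair* if $-L^*y\in\partial_\rho f(x)$ and $Lx\in\partial g^*(y)$.

We use the abbreviations
$$
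\kappa=\sigma\rho,\qquad s=\sqrt{\sigma\tau}\,\|L\|,\qquad \eta=\kappa+s,
$$
and the norms $|x|_\sigma=\|x\|/\sqrt\sigma$ and $|y|_\tau=\|y\|/\sqrt\tau$. They satisfy
$$
|\langle Lx,y\rangle|\le s|x|_\sigma|y|_\tau\le\tfrac s2\big(|x|_\sigma^2+|y|_\tau^2\big). \tag{4}
$$

## 3. Primal-dual relationship and growth of the Lagrangian

Let $S$ be the set of saddle points of $\mathcal L$. If $S\neq\emptyset$, then $S=S_P\times S_D$, where $S_D$ is the set of maximizers of $\inf_x\mathcal L(x,\cdot)$. Both factors are closed, and $\mathcal L=v$ on $S$. The duality gap and the modified gap of BTS are
$$
\mathcal G(x,y)=F(x)-\inf_{x'}\mathcal L(x',y),\qquad
\mathcal H(x,y)=\inf_{(p,\hat y)\in S}\{\mathcal L(x,\hat y)-\mathcal L(p,y)\}.
$$

### 3.1. Sharpness conditions

**Definition 2 (BTS).** Let $\mu>0$. The objective is *sharp* if $F-v\ge\mu\operatorname{dist}(\cdot,S_P)$. When $S\ne\emptyset$, the gap is *sharp* if $\mathcal G\ge\mu\operatorname{dist}(\cdot,S)$, and $\mathcal L$ is *inf-sharp* if $\mathcal H\ge\mu\operatorname{dist}(\cdot,S)$.

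Each of these conditions implies the preceding one, because $\mathcal G\ge\mathcal H$ and $\mathcal G(\cdot,\hat y)=F-v$ for $\hat y\in S_D$. Evaluating $\mathcal H$ with $y\in S_D$, and then with $x\in S_P$, shows that inf-sharpness gives
$$
\mathcal L(x,\hat y)-v\ge\mu\operatorname{dist}(x,S_P),\qquad v-\mathcal L(p,y)\ge\mu\operatorname{dist}(y,S_D) \tag{5}
$$
for all $(x,y)\in X\times Y$ and all $(p,\hat y)\in S$. We drop the second inequality and relax the first.

**Definition 3 ($D$-sharpness).** Let $P\subset S_P$ be nonempty and closed, and put $d=\operatorname{dist}(\cdot,P)$. Let $\bar y\in\operatorname{dom}g^*$, $\mu>0$, $D\ge0$, $\gamma\in[0,\rho]$ and $R\in(0,\infty]$. We call $\mathcal L$ *$D$-sharp* with these data if
$$
\mathcal L(x,\bar y)\ge v-\tfrac\gamma2d(x)^2\qquad\text{for all }x, \tag{S1}
$$
$$
\sup_{\|y-\bar y\|\le D}\mathcal L(x,y)\ge v+\mu d(x)\qquad\text{whenever }d(x)<R. \tag{S2}
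$$

**Lemma 1.** *The Lagrangian is $D$-sharp in each of the following cases.*

(a) *$\mathcal L$ is inf-sharp. Take $P=S_P$, any $\bar y\in S_D$, $D=\gamma=0$ and $R=\infty$.*

(b) *$F$ is sharp, $g$ is $\ell$-Lipschitz and $S\ne\emptyset$. Take $P=S_P$, any $\bar y\in S_D$, $D=\ell+\|\bar y\|$, $\gamma=0$ and $R=\infty$.*

(c) *$g$ is $\ell$-Lipschitz, $\bar x\in S_P$, and $F(x)\ge v+\mu\|x-\bar x\|$ for $\|x-\bar x\|<R$. Then a KKT pair $(\bar x,\bar y)$ exists. Take $P=\{\bar x\}$, $D=\ell+\|\bar y\|$ and $\gamma=\rho$. No saddle point is needed.*

**Proof.** Part (a) follows from (5). If $g$ is $\ell$-Lipschitz, then $\operatorname{dom}g^*$ lies in the ball of radius $\ell$. The supremum in (S2) then equals $F(x)$, which gives (b) and the condition (S2) in (c).

In (c), the point $\bar x$ minimizes the convex function $f+\frac\rho2\|\cdot-\bar x\|^2+g\circ L$. Since $g$ is continuous, the sum rule provides a KKT pair $(\bar x,\bar y)$. Every such pair satisfies $\mathcal L(\bar x,\bar y)=v$, and Definition 1 then gives (S1) with $\gamma=\rho$. ∎

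**Example 1.** Let $f(x)=|\|x\|^2-1|$ and $g=\|\cdot\|$, and let $L$ be an orthogonal projection other than $0$ and the identity. Then $\rho=2$, $0\in S_D$, and $S_P$ is the unit sphere of $\ker L$. Since
$$\operatorname{dist}(x,S_P)\le|\|x\|-1|+2\|Lx\|\le2F(x),$$
Lemma 1(b) applies with $\mu=\frac12$ and $D=1$. Inf-sharpness fails, because $\mathcal L(\cdot,0)$ vanishes on the whole unit sphere.

### 3.2. The augmented Lagrangian

Sharpness will enter the analysis through
$$
\mathcal A_c(x)=\sup_y\Big\{\mathcal L(x,y)-\frac1{2c}\|y-\bar y\|^2\Big\}-v,\qquad c>0 .
$$
Condition (S1) alone gives $\mathcal A_c\ge-\frac\gamma2d^2$.

**Lemma 2.** *Let $\mathcal L$ be $D$-sharp, and let $c,\varrho>0$ satisfy $c\mu^2>(\varrho+\gamma)D^2$. Put*
$$
r(c,\varrho)=\min\Big\{R,\ \frac{\mu+\sqrt{\mu^2-\varrho D^2/c}}{\varrho}\Big\}.
$$
*For each $r_0\in(0,r(c,\varrho))$ there is $\delta>0$ such that $\mathcal A_c(x)\ge(\frac\varrho2+\delta)d(x)^2$ whenever $d(x)\le r_0$.*

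**Proof.** Put $q=D^2/c$ and $t=d(x)$. We may assume that $x\in\operatorname{dom}f$ and $t>0$. In the definition of $\mathcal A_c$, use the points $\bar y+\lambda(y-\bar y)$ with $\|y-\bar y\|\le D$ and $\lambda\in(0,1]$. Concavity of $\mathcal L(x,\cdot)$ gives
$$
\mathcal A_c(x)\ge\lambda\mu t-(1-\lambda)\tfrac\gamma2t^2-\tfrac12\lambda^2q .
$$
If $t\le q/\mu$, take $\lambda=\mu t/q$. Then $\mathcal A_c(x)/t^2\ge\frac12(\mu^2/q-\gamma)>\frac\varrho2$.

If $t>q/\mu$, take $\lambda=1$. Then $\mathcal A_c(x)/t^2\ge\chi(t):=\mu/t-q/(2t^2)$. On $(q/\mu,\infty)$ the function $\chi$ is strictly decreasing, and it equals $\varrho/2$ at $(\mu+\sqrt{\mu^2-\varrho q})/\varrho$. Hence $\chi(t)\ge\chi(r_0)>\varrho/2$. ∎

## 4. Primal-dual algorithm with the dual update first

**Algorithm 1.** Choose $(x_0,y_0)\in X\times Y$, $\theta\in[0,1]$ and $\sigma,\tau>0$ with $\sigma\rho<1$. For $n\ge1$, compute
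$$
\begin{aligned}
y_n&=\operatorname{prox}_{\tau g^*}(y_{n-1}+\tau Lx_{n-1}),\\
x_n&=\operatorname{prox}_{\sigma f}\big(x_{n-1}-\sigma L^*(y_n+\theta(y_n-y_{n-1}))\big).
\end{aligned}
$$

To cover the other order of updates as well, we allow the extrapolation to be shared between the variables. Write $a_n=x_n-x_{n-1}$ and $b_n=y_n-y_{n-1}$. Let $\alpha,\beta\ge0$ with $\alpha+\beta=\theta$. Starting from $(x_{-1},x_0,y_0)$, consider
$$
\begin{aligned}
y_n&=\operatorname{prox}_{\tau g^*}\big(y_{n-1}+\tau L(x_{n-1}+\alpha a_{n-1})\big),\\
x_n&=\operatorname{prox}_{\sigma f}\big(x_{n-1}-\sigma L^*(y_n+\beta b_n)\big).
\end{aligned}\tag{6}
$$
Algorithm 1 is the case $\alpha=0$, $x_{-1}=x_0$. With $u_n=\alpha La_{n-1}-b_n/\tau$, the optimality conditions for $n\ge1$ are
$$
Lx_{n-1}+u_n\in\partial g^*(y_n),\qquad -a_n/\sigma-L^*(y_n+\beta b_n)\in\partial_\rho f(x_n). \tag{7}
$$

In this section we assume (S1) and
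$$
0<\theta\le1,\qquad \eta\le\theta/8. \tag{8}
$$
We put
$$
\vartheta=\theta-6\eta,\qquad \hat\rho=(1+\eta^2)\rho,\qquad m=\tfrac12+3\eta .
$$
Thus $\vartheta>0$ and $\eta\le1-m\le\frac12$. The starting point is measured by
$$
\Delta_0=\Big(d(x_0)^2+\frac\sigma\tau\|y_0-\bar y\|^2\Big)^{1/2}.
$$

**Normalization.** Replace $y_n$ by $y_n-\bar y$, $f$ by $\mathcal L(\cdot,\bar y)-v$, and $g^*$ by $g^*(\bar y+\cdot)-g^*(\bar y)$. This preserves (6), so in the proofs we may assume $\bar y=0$ and $v=g^*(0)=0$. Define
$$
G_n(x)=g^*(y_n)-\langle Lx,y_n\rangle .
$$
For $p\in P$ we have $\mathcal L(p,\cdot)\le F(p)=0$. Together with (S1) and $\gamma\le\rho$, this gives
$$
f(p)=0,\qquad G_n(p)\ge0,\qquad f(x)\ge-\tfrac\kappa2|x-p|_\sigma^2\qquad(p\in P,\ x\in X). \tag{9}
$$

**The Lyapunov function.** Write $d_n=d(x_n)$, $A_n=|a_n|_\sigma$ and $B_n=|b_n|_\tau$. For $n\ge1$ put
$$
\mathcal L_n=\mathcal L(x_n,y_n),\qquad k_n=G_n(x_{n-1}),\qquad
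\Gamma_n=\inf_{p\in P}\big\{\tfrac12|x_n-p|_\sigma^2+(1-\alpha)G_n(p)\big\}.
$$
The weights
$$\omega_1=\beta+1-m,\qquad \omega_2=2\alpha+m,\qquad \omega_3=m\alpha,\qquad \omega_4=(1-m)\beta$$
are nonnegative, and their sum is at most $4$. Define
$$
M_n=\frac{1-m+2s^2+s(\omega_2+\omega_3)}2A_n^2+\frac{s\omega_3}2A_{n-1}^2+\frac{m+s\omega_4}2B_n^2,
$$
$$
V_n=(1-\kappa)\Gamma_n+\tfrac12|y_n|_\tau^2+\alpha k_n+m\mathcal L_n+M_n .
$$
All these quantities are finite. By (8),
$$
\tfrac s2A_n^2\le M_n\le\tfrac12\big(A_n^2+B_n^2+sA_{n-1}^2\big). \tag{10}
$$

We will use two basic relations. Testing the second inclusion of (7) at $p\in P$ gives
$$
\tfrac{1-\kappa}2|x_n-p|_\sigma^2+G_n(p)+\mathcal L_n+\tfrac12A_n^2+\beta\langle L(x_n-p),b_n\rangle\le\tfrac12|x_{n-1}-p|_\sigma^2 , \tag{11}
$$
because $G_n(p)+\mathcal L_n=f(x_n)+\langle L(x_n-p),y_n\rangle$. The definition of $u_n$ gives
$$
\langle u_n,y_n\rangle=\alpha\langle La_{n-1},y_n\rangle+\tfrac12\big(|y_{n-1}|_\tau^2-|y_n|_\tau^2-B_n^2\big). \tag{12}
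$$

**Proposition 1.** *Assume* (S1) *and* (8), *and let $(x_n,y_n)$ be generated by* (6). *Then, for $n\ge2$,*
$$
V_n+\tfrac\eta2(A_n^2+B_n^2)+\mathcal A_{2\vartheta\tau}(x_{n-1})-\tfrac{\hat\rho}2d_{n-1}^2\le V_{n-1}. \tag{13}
$$

**Proof.** Put
$$
T_n=\mathcal L(x_{n-1},y_n)-\mathcal L_{n-1},\qquad U_n=\mathcal L(x_{n-1},y_n)-\mathcal L_n,\qquad j_n=\alpha\langle La_{n-1},b_n\rangle .
$$
The definitions give three identities:
$$
\begin{aligned}
\mathcal L_n-\mathcal L_{n-1}&=T_n-U_n,\\
\langle L(x_{n-1}-p),b_n\rangle&=T_n+G_n(p)-G_{n-1}(p),\\
\langle La_{n-1},y_{n-1}\rangle&=-T_n-(k_n-k_{n-1}).
\end{aligned}\tag{14}
$$

*Step 1: the primal update.* Let $Z_n=(1-\kappa)\Gamma_n+\mathcal L_n+\frac12A_n^2+\beta\langle La_n,b_n\rangle$. By (11) and $G_n(p)\ge0$,
$$
Z_n\le\tfrac12|x_{n-1}-p|_\sigma^2-\beta\langle L(x_{n-1}-p),b_n\rangle\qquad(p\in P).
$$
We use this inequality in two ways. First, apply (4) and let $\|x_{n-1}-p\|$ tend to $d_{n-1}$. Second, apply the middle identity of (14), use $G_n(p),G_{n-1}(p)\ge0$ and $\beta\le1-\alpha$, and minimize over $p$. The two results are
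$$
Z_n\le\frac{d_{n-1}^2}{2\sigma}+s\frac{d_{n-1}}{\sqrt\sigma}B_n,\qquad Z_n\le\Gamma_{n-1}-\beta T_n .
$$
Combine them with weights $\kappa$ and $1-\kappa$. Since
$$\kappa s\frac{d_{n-1}}{\sqrt\sigma}B_n\le s\kappa\rho\, d_{n-1}^2+\frac s4B_n^2\qquad\text{and}\qquad 2s\kappa\le\eta^2,$$
we obtain
$$
Z_n\le(1-\kappa)\Gamma_{n-1}-(1-\kappa)\beta T_n+\tfrac{\hat\rho}2d_{n-1}^2+\tfrac s4B_n^2. \tag{15}
$$

*Step 2: the dual update.* By the first inclusion of (7), every $y\in Y$ satisfies
$$
\mathcal L(x_{n-1},y)+\langle u_n,y\rangle\le\mathcal L_n+U_n+\langle u_n,y_n\rangle .
$$
On the left, use $\langle u_n,y\rangle\ge-\vartheta\tau\|u_n\|^2-\|y\|^2/(4\vartheta\tau)$ and take the supremum over $y$. On the right, use (12) and the last identity of (14). This gives
$$
\begin{aligned}
\mathcal A_{2\vartheta\tau}(x_{n-1})-\vartheta\tau\|u_n\|^2\le{}&\mathcal L_n+U_n+\tfrac12\big(|y_{n-1}|_\tau^2-|y_n|_\tau^2-B_n^2\big)\\
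&+j_n-\alpha(T_n+k_n-k_{n-1}).
\end{aligned}
$$
Add this to (15) and use the first identity of (14). With $\theta'=\theta-\kappa\beta$, the result is
$$
(V_n-M_n)-(V_{n-1}-M_{n-1})+Q_n+\mathcal A_{2\vartheta\tau}(x_{n-1})\le\tfrac{\hat\rho}2d_{n-1}^2, \tag{16}
$$
where
$$
\begin{aligned}
Q_n={}&\tfrac12A_n^2+\big(\tfrac12-\tfrac s4\big)B_n^2+\beta\langle La_n,b_n\rangle-j_n\\
&+\theta'T_n-mT_n-(1-m)U_n-\vartheta\tau\|u_n\|^2 .
\end{aligned}
$$

*Step 3: the increments.* Test the dual inclusion of index $n$ at $y_{n-1}$. Then test the two inclusions of index $n-1$ at $y_n$ and $x_n$. In this order, we obtain
$$
\begin{aligned}
T_n&\ge-\langle u_n,b_n\rangle=B_n^2-j_n,\\
T_n&\le\langle La_{n-1}-u_{n-1},b_n\rangle\le B_{n-1}B_n+s(A_{n-1}+\alpha A_{n-2})B_n,\\
U_n&\le\tfrac1\sigma\langle a_{n-1},a_n\rangle+\langle La_n,\beta b_{n-1}-b_n\rangle+\tfrac\kappa2A_n^2\\
&\le A_{n-1}A_n+sA_n(\beta B_{n-1}+B_n)+\tfrac\kappa2A_n^2 .
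\end{aligned}
$$
Moreover, $\tau\|u_n\|^2\le B_n^2-2j_n+s^2A_{n-1}^2$.

Insert these bounds into $Q_n$, using the lower bound on $T_n$ in $\theta'T_n$ and the upper bound in $-mT_n$. The total coefficient of $-j_n$ is $1+\theta'-2\vartheta\in[0,2]$, and $|j_n|\le\alpha sA_{n-1}B_n$. Therefore
$$
\begin{aligned}
Q_n\ge{}&\big(\tfrac12-\tfrac\kappa4\big)A_n^2-(1-m)A_{n-1}A_n-s^2A_{n-1}^2\\
&+\big(\tfrac12-\tfrac s4+\theta'-\vartheta\big)B_n^2-mB_{n-1}B_n\\
&-s\big(\omega_1A_nB_n+\omega_2A_{n-1}B_n+\omega_3A_{n-2}B_n+\omega_4A_nB_{n-1}\big).
\end{aligned}
$$
Bound each product by half the sum of the squares. The terms with indices $n-1$ and $n-2$ are then exactly those of $M_n-M_{n-1}$. Since $\sum_i\omega_i\le4$,
$$
Q_n-(M_n-M_{n-1})\ge\big(m-\tfrac12-\tfrac\kappa4-s^2-2s\big)A_n^2+\big(\tfrac12-m+\theta'-\vartheta-\tfrac94s\big)B_n^2 .
$$
As $s\le\frac18$, the first coefficient is at least $3\eta-\frac\kappa4-\frac{17}8s$. The second is at least $3\eta-\kappa-\frac94s$. Both exceed $\eta/2$, so (16) yields (13). ∎

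Next we compare $V_n$ with $E_n:=d_n^2/(2\sigma)+\frac12|y_n|_\tau^2$.

**Proposition 2.** *Under the assumptions of Proposition 1, for $n\ge1$,*
$$
(1-2\eta)E_n\le V_n\le(1-2\eta)^{-2}\big(E_{n-1}+\tfrac12A_{n-1}^2\big). \tag{17}
$$

**Proof.** Put $\pi_n(p)=\langle L(x_n-p),y_n\rangle$. Then
$$\mathcal L_n=f(x_n)+\pi_n(p)-G_n(p),\qquad k_n=G_n(p)-\pi_n(p)+\langle La_n,y_n\rangle .$$
With $m'=1-m-\kappa(1-\alpha)\in[0,1]$, it follows that
$$
\begin{aligned}
V_n=M_n+\inf_{p\in P}\Big\{&\tfrac{1-\kappa}2|x_n-p|_\sigma^2+\tfrac12|y_n|_\tau^2+m'G_n(p)+mf(x_n)\\
&+(m-\alpha)\pi_n(p)+\alpha\langle La_n,y_n\rangle\Big\}.
\end{aligned}\tag{18}
$$
By (4), the second line of (18) has absolute value at most $\frac s2(|x_n-p|_\sigma^2+2|y_n|_\tau^2+A_n^2)$. The lower bound in (17) now follows from (9) and (10).

For the upper bound, fix $p\in P$ and let
$$
N=G_n(p)+\big[f(x_n)+\tfrac\kappa2|x_n-p|_\sigma^2\big]+\tfrac12\big(|x_n-p|_\sigma^2+|y_n|_\tau^2+A_n^2+B_n^2\big).
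$$
Its three summands are nonnegative by (9). From (18) and (10),
$$
V_n\le(1+2\eta)N+\tfrac s2A_{n-1}^2. \tag{19}
$$
Testing the dual inclusion at $0$ gives $k_n\le\langle u_n,y_n\rangle$. Add this to (11) and use (12):
$$
\begin{aligned}
N-\kappa|x_n-p|_\sigma^2&+\langle L(a_n-\alpha a_{n-1}),y_n\rangle+\beta\langle L(x_n-p),b_n\rangle\\
&\le\tfrac12\big(|x_{n-1}-p|_\sigma^2+|y_{n-1}|_\tau^2\big).
\end{aligned}
$$
By (4), the left side is at least $(1-2\eta)N-\frac s2A_{n-1}^2$. Insert the resulting bound on $N$ into (19) and minimize over $p$. We get
$$V_n\le\frac{1+2\eta}{1-2\eta}\big(E_{n-1}+sA_{n-1}^2\big),$$
which implies the upper bound in (17). ∎

**Theorem 1.** *Let $\mathcal L$ be $D$-sharp. Assume* (8) *and*
$$
2(\theta-6\eta)\,\tau\mu^2>(\hat\rho+\gamma)D^2, \tag{20}
$$
*and put $r=r(2\vartheta\tau,\hat\rho)$. Let $(x_n,y_n)$ be generated by Algorithm 1 with $\Delta_0<(1-2\eta)^2r$, or more generally by* (6) *with*
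$$
\Delta_0^2+\|x_0-x_{-1}\|^2<(1-2\eta)^3r^2. \tag{21}
$$
*Then the following hold.*

(i) *The sequence $(y_n)$ is bounded, and*
$$\sum_{n\ge1}\big(\operatorname{dist}^2(x_n,P)+\|x_n-x_{n-1}\|^2+\|y_n-y_{n-1}\|^2\big)<\infty .$$

(ii) *If $P=\{\bar x\}$, then $x_n\to\bar x$ strongly and $y_n\rightharpoonup y^*$ weakly, where $(\bar x,y^*)$ is a KKT pair.*

(iii) *Suppose there is $\nu>0$ with $v-\mathcal L(p,y)\ge\nu\|y-\bar y\|^2$ for all $p\in P$ and $y\in Y$. Then $(x_n,y_n)$ converges R-linearly to a point of $P\times\{\bar y\}$.*

**Proof.** (i) By (17) and (21), there is $r_0\in(0,r)$ with $2\sigma V_1\le(1-2\eta)r_0^2$. Take $\delta$ from Lemma 2. If $n\ge2$ and $V_{n-1}\le V_1$, then $d_{n-1}\le r_0$ by (17), and (13) gives
$$
V_n+\tfrac\eta2(A_n^2+B_n^2)+\delta d_{n-1}^2\le V_{n-1}. \tag{22}
$$
By induction, (22) holds for every $n\ge2$. Summing it and using (17) proves (i).

(ii) Since the increments tend to zero, (7) can be written as
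$$
e_n-L^*y_n\in\partial_\rho f(x_n),\qquad Lx_n+e_n'\in\partial g^*(y_n),\qquad e_n\to0,\quad e'_n\to0. \tag{23}
$$
The graph of a convex subdifferential is sequentially closed when one component converges strongly and the other weakly. Hence $(\bar x,y^*)$ is a KKT pair for every weak cluster point $y^*$ of $(y_n)$.

As in Lemma 1(c), such a $y^*$ satisfies (S1) with $\gamma=\rho$. Propositions 1 and 2 do not use (S2), so they apply with $y^*$ in place of $\bar y$. The corresponding Lyapunov sequence satisfies
$$0\le V_n^{y^*}\le V_{n-1}^{y^*}+\hat\rho d_{n-1}^2,$$
and therefore converges.

Let $y^{**}$ be another weak cluster point. In the original variables, $G_n(p)=v-\mathcal L(p,y_n)$ and $\mathcal L_n=\mathcal L(x_n,y_n)-v$ do not depend on the reference multiplier. Thus
$$
\begin{aligned}
V_n^{y^*}-V_n^{y^{**}}={}&\tfrac12|y_n-y^*|_\tau^2-\tfrac12|y_n-y^{**}|_\tau^2\\
&+\alpha\big(\langle Lx_{n-1},y^*-y^{**}\rangle-g^*(y^*)+g^*(y^{**})\big).
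\end{aligned}
$$
It follows that $\langle y_n,y^*-y^{**}\rangle$ converges. Passing to the two subsequences, as in Opial's lemma, gives $y^*=y^{**}$.

(iii) In the normalized variables, the assumption and the dual inclusion give
$$\nu\|y_n\|^2\le G_n(p)\le\langle L(x_{n-1}-p)+u_n,y_n\rangle .$$
Hence $\nu\|y_n\|\le\|L\|d_{n-1}+\|u_n\|$. Also $d_n\le d_{n-1}+\|a_n\|$. By (17) and (22), there are constants $C,C'$ such that, for $n\ge3$,
$$
V_{n+1}\le C\big(d_{n-1}^2+A_{n-1}^2+A_n^2+B_n^2\big)\le C'(V_{n-2}-V_{n+1}).
$$
So $V_n$ decays geometrically. By (17) and (22), so do $d_n$, $\|y_n\|$ and $\|a_n\|$. Since $P$ is closed, (iii) follows. ∎

**Remark 1.** The limit in (ii) need not be a saddle point, even when one exists. Take $f(x)=|x^2-1|$, $g(x)=|x-1|$ and $L=1$. Lemma 1(b) applies with $S_P=\{1\}$ and $\bar y=0$. For $0<y\le1$, the pair $(1,y)$ is a fixed point of the algorithm, but $\mathcal L(-1,y)=-2y<v$.

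## 5. Primal-dual algorithm with the primal update first

**Algorithm 2.** With the same data as in Algorithm 1, compute for $n\ge1$
$$
\begin{aligned}
x_n&=\operatorname{prox}_{\sigma f}(x_{n-1}-\sigma L^*y_{n-1}),\\
y_n&=\operatorname{prox}_{\tau g^*}\big(y_{n-1}+\tau L(x_n+\theta(x_n-x_{n-1}))\big).
\end{aligned}
$$

**Theorem 2.** *Let $\mathcal L$ be $D$-sharp, and assume* (8) *and* (20). *If $\Delta_0<(1-2\eta)^2\,r(2\vartheta\tau,\hat\rho)$, then all conclusions of Theorem 1 hold for Algorithm 2.*

**Proof.** The shifted sequence $(x_{n+1},y_n)$ satisfies (6) with $\alpha=\theta$, $\beta=0$ and initial data $(x_0,x_1,y_0)$. In the normalized variables, the first primal step gives, for $p\in P$,
$$
f(x_1)+\tfrac{1-\kappa}2|x_1-p|_\sigma^2+\tfrac12|x_1-x_0|_\sigma^2+\langle L(x_1-p),y_0\rangle\le\tfrac12|x_0-p|_\sigma^2 .
$$
By (4) and (9),
$$
(1-2\eta)\big(|x_1-p|_\sigma^2+|x_1-x_0|_\sigma^2+|y_0|_\tau^2\big)\le|x_0-p|_\sigma^2+|y_0|_\tau^2 .
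$$
Minimizing over $p$ shows that the shifted sequence satisfies (21). ∎

For $\theta=1$ we can remove the restriction (8), at the price of a factor $2$ in the threshold. The proof uses the metric of He and Yuan (2012). When $P$ is a single point, it is close in spirit to Evens et al. (2023).

**Theorem 3.** *Let $\mathcal L$ be $D$-sharp, $\theta=1$ and $\tau\mu^2>(\rho+\gamma)D^2$. Suppose that*
$$
(1+s)\Delta_0^2<\big(1-s^2-\sigma(\rho+\gamma)\big)\,r(\tau,\rho)^2. \tag{24}
$$
*Then conclusion* (i) *of Theorem 1 holds for Algorithm 2. If $P$ is a single point, it also holds for Algorithm 1.*

For $\gamma=0$, this allows all stepsizes with $\sigma\rho+\sigma\tau\|L\|^2<1$ that meet the lower bound on $\tau$. In particular, the upper restriction is weaker than the condition $\eta<1$ of BTS.

**Proof.** Condition (24) forces $s<1$ and $\kappa<1$. Choose $c\in(0,\tau)$ such that $c\mu^2>(\rho+\gamma)D^2$ and (24) still holds with $r(c,\rho)$. Normalize as in Section 4.

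Let $\varepsilon=1$ for Algorithm 1 and $\varepsilon=-1$ for Algorithm 2. In both cases, (11) holds with $\varepsilon$ in place of $\beta$, and
$$Lx_n+w_n\in\partial g^*(y_n),\qquad\text{where } w_n=-\varepsilon La_n-b_n/\tau .$$
Put
$$
K_n(p)=\tfrac12|x_n-p|_\sigma^2+\tfrac12|y_n|_\tau^2+\varepsilon\pi_n(p),\qquad
J_n=\tfrac12(A_n^2+B_n^2)+\varepsilon\langle La_n,b_n\rangle ,
$$
and $K_n=\inf_{p\in P}K_n(p)$. Adding the dual subgradient inequality to (11) gives, for all $p\in P$ and $y\in Y$,
$$
\big[K_n(p)+G_n(p)-\tfrac\kappa2|x_n-p|_\sigma^2\big]+J_n+\mathcal L(x_n,y)+\langle w_n,y\rangle\le K_{n-1}(p).
$$

The bracket is at least $K_n-\frac\rho2d_n^2$. If $P$ is a single point, this follows from $G_n(p)\ge0$. If $\varepsilon=-1$, then $G_n(p)-\pi_n(p)$ does not depend on $p$. The infimum of the bracket then equals $\inf_p\{K_n(p)+G_n(p)\}-\frac\rho2d_n^2$, and the claim follows again.

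Expanding the square shows that $J_n\ge\frac\tau2\|w_n\|^2$. Hence $\langle w_n,y\rangle\ge-\frac c\tau J_n-\frac1{2c}\|y\|^2$, and therefore
$$
K_n+(1-c/\tau)J_n+\mathcal A_c(x_n)-\tfrac\rho2d_n^2\le K_{n-1}. \tag{25}
$$
By (4),
$$2\sigma K_n\ge(1-s^2)d_n^2,\qquad 2K_n\ge(1-s^2)|y_n|_\tau^2,\qquad 2\sigma K_0\le(1+s)\Delta_0^2,$$
and $2J_n\ge(1-s)(A_n^2+B_n^2)$.

Suppose that $K_{n-1}\le K_0$. Then (25) and $\mathcal A_c\ge-\frac\gamma2d^2$ give
$$\big(1-s^2-\sigma(\rho+\gamma)\big)d_n^2\le(1+s)\Delta_0^2 .$$
Thus $d_n\le r_0$ for a fixed $r_0<r(c,\rho)$. Lemma 2 turns (25) into
$$K_n+(1-c/\tau)J_n+\delta d_n^2\le K_{n-1}.$$
Induction and summation complete the proof. ∎

## 6. Solving the primal and the saddle point problem

We first answer the question of BTS on sharpness of the primal objective, for Lipschitz $g$ and $S\neq\emptyset$.

**Corollary 1.** *Let $F$ be sharp with constant $\mu$, let $g$ be $\ell$-Lipschitz, and let $S\neq\emptyset$. Take $\bar y\in S_D$ and $D=\ell+\|\bar y\|\le2\ell$. Let $\theta\in(0,1]$, and suppose that*
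$$
2\theta\tau\mu^2>\rho D^2,\qquad
\operatorname{dist}(x_0,S_P)<\frac\mu\rho\Bigg(1+\sqrt{1-\frac{\rho D^2}{2\theta\tau\mu^2}}\Bigg).
$$
*Let $y_0\in Y$ be arbitrary. Then, for every sufficiently small fixed $\sigma$, both algorithms satisfy*
$$\sum_n\operatorname{dist}^2(x_n,S_P)<\infty\qquad\text{and}\qquad F(x_n)\to v .$$

**Proof.** As $\sigma\to0$, we have $\eta\to0$ and $\Delta_0\to\operatorname{dist}(x_0,S_P)$. By Lemma 1(b), Theorems 1 and 2 apply for small $\sigma$.

For either algorithm, (23) holds whenever the increments tend to zero. For $y\in\operatorname{dom}g^*$ and $p\in S_P$, it gives
$$
\mathcal L(x_n,y)-\mathcal L(p,y_n)\le\langle e_n',y_n-y\rangle+\langle e_n,x_n-p\rangle+\tfrac\rho2\|x_n-p\|^2 .
$$
Since $\mathcal L(p,y_n)\le v$, we get $F(x_n)-v\le2\ell\|e_n'\|+\|e_n\|d_n+\frac\rho2d_n^2\to0$. ∎

We now return to inf-sharp Lagrangians, and first recall the earlier result.

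**Theorem A (BTS, Theorems 2 and 3).** *Let $\mathcal L$ be inf-sharp, $\theta\in[0,1]$, $s<1$ and $x_0\in\operatorname{dom}F$. For Algorithms 1 and 2, respectively, put*
$$
A_*=\min\Big\{\frac{1-s}{2\tau},\frac{1-\kappa-\theta s}{2\sigma}\Big\},\qquad
A_*=\min\Big\{\frac{1-\theta s}{2\tau},\frac{1-\kappa-s}{2\sigma}\Big\}.
$$
*If $A_*>0$ and*
$$\operatorname{dist}((x_0,y_0),S)<\frac{\mu}{\max\{\frac1{2\sigma},\frac1{2\tau}\}-A_*},$$
*then $(x_n,y_n)$ converges strongly to a saddle point.*

**Theorem 4.** *Let $\mathcal L$ be inf-sharp. In each of the following cases, Algorithms 1 and 2 reach a saddle point after finitely many steps and remain there.*

(a) *The hypotheses of Theorem A hold for the algorithm in question.*

(b) *Condition* (8) *holds, and*
$$
\Big(\operatorname{dist}^2(x_0,S_P)+\frac\sigma\tau\operatorname{dist}^2(y_0,S_D)\Big)^{1/2}<\frac{(1-2\eta)^2}{1+\eta^2}\cdot\frac{2\mu}\rho . \tag{26}
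$$

**Proof.** In both cases, $d_n=\operatorname{dist}(x_n,S_P)$ and the increments tend to zero. In (a), this follows from Theorem A. In (b), it follows from Lemma 1(a) and Theorems 1 and 2, with $\bar y\in S_D$ chosen almost nearest to $y_0$. Hence (23) holds.

For $(p,\hat y)\in S$, relations (5) and (23) give
$$
\mu\operatorname{dist}(y_n,S_D)\le\mathcal L(p,\hat y)-\mathcal L(p,y_n)\le\|L(x_n-p)+e_n'\|\,\|y_n-\hat y\| .
$$
Since $S$ is a product, we may minimize over $p$ and $\hat y$ separately:
$$\mu\operatorname{dist}(y_n,S_D)\le\big(\|L\|d_n+\|e_n'\|\big)\operatorname{dist}(y_n,S_D).$$
Thus $y_n\in S_D$ for all large $n$.

For such $n$, apply the first inequality of (5) with $\hat y=y_n$. Together with (23), it gives
$$
\mu d_n\le\mathcal L(x_n,y_n)-v\le\|e_n\|d_n+\tfrac\rho2d_n^2 .
$$
Hence $d_n=0$ for large $n$, so $(x_n,y_n)\in S$. A saddle point is a KKT pair, and by (3) it is a fixed point of both algorithms. ∎

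**Remark 2.** In Theorem A we have $A_*\le(1-s)\max\{\frac1{2\sigma},\frac1{2\tau}\}$. The denominator there is therefore at least $s/(2\sqrt{\sigma\tau})=\|L\|/2$, and the radius is at most $2\mu/\|L\|$ for all stepsizes. For $\sigma=\tau$, condition (26) bounds the same distance. Its radius exceeds $\mu/\rho$ under (8), and it tends to $2\mu/\rho$ as $\sigma\to0$.

## 7. Examples

### 7.1. The threshold for the dual stepsize

As $\sigma\to0$, condition (20) becomes $2\theta\tau\mu^2>(\rho+\gamma)D^2$. The next result shows that this threshold is exact for every $\gamma$. We do not decide the case of equality.

**Proposition 3.** *Let $\rho,\mu,D,\tau>0$, $\gamma\in[0,\rho]$ and $\theta\in[0,1]$ satisfy*
$$2\theta\tau\mu^2<(\rho+\gamma)D^2 .$$
*There is a problem on $X=Y=\mathbb R^2$ with the following properties.*

(a) *The function $g$ is $D$-Lipschitz, and $\mathcal L$ is $D$-sharp with the given constants, $P=S_P=\{0\}$, $\bar y=0$ and $R=\infty$. If $\gamma=0$, then $S=\{(0,0)\}$ and the duality gap is sharp.*

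(b) *For every $\sigma$ with $s<1$ and $\sigma\rho+\theta s<1$, both algorithms have orbits that start arbitrarily close to $(0,0)$ and along which $\|x_n\|$ is a positive constant.*

**Proof.** Decreasing $\gamma$ only strengthens (S1), so we may assume $\gamma<\rho$. Choose $\lambda>\mu/D$ such that
$$h:=\theta\tau\lambda^2<(\rho+\gamma)/2 .$$
Choose $t_1>0$ with $\frac\gamma2t_1\le D\lambda-\mu$, and put $t_k=t_1/k!$.

Let $\psi(t)$ equal $t^2$ at $0$, at each $t_k$, and on $[t_1,\infty)$, and let it be affine on each $[t_{k+1},t_k]$. Then $\psi$ is convex and nondecreasing on $[0,\infty)$, and $\psi(t)\ge t^2$. Define
$$
f(x)=\max\Big\{\frac{\rho-\gamma}2\psi(\|x\|)-\frac\rho2\|x\|^2,\ -\frac\gamma2t_1^2\Big\},\qquad g=D\|\cdot\|,\qquad L=\lambda\,\mathrm{Id}.
$$

(a) The function $f$ is $\rho$-weakly convex, $f(0)=0$, and $f(x)\ge-\frac\gamma2\min\{\|x\|,t_1\}^2$. This gives (S1) and $F(x)\ge\mu\|x\|$. Since $g^*$ is the indicator of the ball of radius $D$, (S2) follows.

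If $\gamma=0$, then $f\ge0$ and $f$ vanishes outside a ball. Hence $\mathcal G(x,0)=F(x)$, while $\mathcal G(x,y)=+\infty$ for $y\ne0$. This proves (a).

(b) On the ball of radius $t_1$, the first term attains the maximum in the definition of $f$. For $k\ge2$,
$$\partial\psi(t_k)=t_k\big[1+\tfrac1{k+1},\,1+k\big].$$
Since $2(\rho-h)/(\rho-\gamma)>1$, this interval contains $2t_k(\rho-h)/(\rho-\gamma)$ for all large $k$. For such $k$,
$$
-hx\in\partial_\rho f(x)\qquad\text{whenever }\|x\|=t_k. \tag{27}
$$

Identify $\mathbb R^2$ with $\mathbb C$. We have $\sigma h=\theta s^2\le\min\{\sigma\rho,\theta s\}<\frac12$, so $0<s^2/(1-\theta s^2)<2$. Hence there is $\zeta\neq1$ with $|\zeta|=1$ and
$$\zeta+\zeta^{-1}=2-\frac{s^2}{1-\theta s^2}.$$
This equation is equivalent to
$$
\big((1-\sigma h)\zeta-1\big)(\zeta-1)+s^2\big((1+\theta)\zeta-\theta\big)=0. \tag{28}
$$
Put $x_n=\zeta^nt_k$ and $y_n=\zeta^ny_0$, where
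$$
y_0=\frac{\tau\lambda t_k}{\zeta-1}\quad\text{for Algorithm 1},\qquad
y_0=\frac{\tau\lambda t_k\big((1+\theta)\zeta-\theta\big)}{\zeta-1}\quad\text{for Algorithm 2}.
$$
For large $k$ we have $\|y_n\|<D$. By the choice of $y_0$, the dual optimality condition holds with the subgradient $0\in\partial g^*(y_n)$. By (27) and (28), the primal optimality condition holds with the subgradient $-hx_n$. So $(x_n,y_n)$ is an orbit by (3), and its starting point tends to $(0,0)$ as $k\to\infty$. ∎

In particular, Theorem A becomes false if inf-sharpness is simply replaced by sharpness of the duality gap. A lower bound on $\theta\tau$ is needed.

### 7.2. The radius of convergence

**Example 2.** Let $X=Y=\mathbb R$ and $L=\lambda>0$. Put $C=\max\{\mu,2\lambda\mu/\rho\}$ and
$$
f(x)=\max\big\{\mu|x|,\ 2\mu|x|-\tfrac\rho2x^2\big\},\qquad g^*(y)=C|y| .
$$
Then $f$ is $\rho$-weakly convex and $S=\{(0,0)\}$. Since $\mathcal H(x,y)=f(x)+C|y|$, the Lagrangian is inf-sharp with constant $\mu$.

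At $x^\circ=2\mu/\rho$ we have $\lambda x^\circ\in\partial g^*(0)$ and
$$f(x)\ge2\mu x-\tfrac\rho2x^2=f(x^\circ)-\tfrac\rho2(x-x^\circ)^2\qquad\text{for all }x .$$
Thus $(x^\circ,0)$ is a KKT pair at distance $2\mu/\rho$ from $S$. It is a fixed point of both algorithms for all admissible stepsizes. The constant $2\mu/\rho$ in (26) therefore cannot be increased.
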